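# Distributed Adaptive Control of Uncertain Buffer Networks Within a Constant Factor of the $\mathcal H_\infty$ Optimum in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

How much disturbance attenuation does a network lose when its nodes do not know their own dynamics and can only talk to their neighbors? We show that for buffer networks the loss is at most an absolute constant factor. Each node has a scalar state and an unknown constant pole in $[0,1]$. The inputs are flows along the edges, whose known squared weights sum to at most $1/8$ at every node. We construct one distributed controller whose $\ell_2$ gain, on every such connected network with at least one stable node, is at most $C$ times that of the best centralized controller that knows the true model. The controller needs no candidate models, target gain or global information, and the bound has no additive learning term. Our constant $C=1.4\times10^6$ is large, but it is independent of the graph and the poles. Conversely, on every connected graph with $N\ge2$ nodes, as the weights tend to zero, every deterministic controller loses a factor of at least $\sqrt{2-1/N}$ and every finite-dimensional linear time-invariant controller loses at least $\sqrt N$.

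## 1 Introduction

Minimax adaptive control treats unknown parameters and disturbances as a single adversary (Didinsky & Başar, 1994). Gain bounds are available for finite sets of linear systems (Rantzer, 2021), and exact solutions have recently been found for certain single-input and scalar problems (Rantzer, 2026; Ho, 2026). For unknown networked systems, Yu et al. (2022) obtained distributed stabilization under bounded adversarial disturbances. In buffer networks, where the inputs move material between leaky nodes, one can also ask for performance. For known and weakly coupled dynamics, Lidström et al. (2017) gave a distributed $\mathcal H_\infty$ optimal law in closed form. Renganathan, Rantzer & Kjellqvist (2023) combined this law with local least squares over finitely many candidates. They studied its worst-case gain and observed in simulation that it comes to resemble the optimal controller for the true network.

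A worst-case gain does not capture that observation. It is at least the optimal gain of the hardest candidate, which can be arbitrarily larger than that of the true network. Nor can one count on identifying the true network, since an adversarial disturbance can imitate a wrong model (Renganathan, Iannelli & Rantzer, 2023). We therefore compare the gain on each plant with the optimal gain for that same plant. Such competitive ratios were introduced for design with limited model information by Langbort & Delvenne (2010), and an $\mathcal H_\infty$ version was studied numerically by Farokhi et al. (2013). Farokhi & Johansson (2012) attained ratio one for almost every plant, with Gaussian noise, access to the full state and a long-run average cost that ignores transients. We know of no earlier bound on the ratio of $\ell_2$ gains that is uniform over buffer networks and their local dynamics.

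*Contributions:* We enlarge the plant class of Renganathan, Rantzer & Kjellqvist (2023) by allowing every pole to lie anywhere in $[0,1]$. Pure storage nodes are included, and no condition links the poles to the coupling.

1. We give a distributed controller whose $\ell_2$ gain is within an absolute constant of the centralized optimum for the true plant, under Assumptions 1 and 2 (see Theorem 2). At time $t$ it stores and transmits $O(\log t)$ real numbers per edge.
2. We show that, in the limit of weak coupling, no deterministic controller has a ratio below $\sqrt{2-1/N}$, and no finite-dimensional linear time-invariant controller has a ratio below $\sqrt N$. This holds for centralized controllers and three candidates per node (see Theorem 1).
3. We show that the least squares law has an unbounded ratio already on two nodes (see §4).

The design borrows three ideas. Moving material along local pressure differences comes from backpressure routing (Tassiulas & Ephremides, 1992; Awerbuch & Leighton, 1993). Giving the flows inertia through an energy-preserving update is related to second-order diffusion (Muthukrishnan et al., 1998) and wave digital filters (Fettweis, 1986). Grouping past data by age follows the exponential histograms of Datar et al. (2002).

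The problem is stated in §2. The controller and the bounds are in §3, an example is in §4, and §5 concludes. The longest estimate is proved in the Appendix.

## Notations

The Euclidean norm is $|\cdot|$. Inequalities between vectors and the positive part $(\cdot)_+$ are entrywise. The vector of ones is $\mathbf 1$ and the $k$th unit vector is $\chi_k$. For a sequence $z$, we write $\|z\|_T^2=\sum_{0\le n<T}|z(n)|^2$ and $\|z\|^2=\sum_{n\ge0}|z(n)|^2$. Sequences vanish at negative times, and $0/0=0$.

## 2 Problem Formulation

### 2.1 Network Model

Consider a connected undirected graph with $N\ge2$ nodes. Node $i$ has neighbors $\mathcal N_i$, and $\mathcal J_i=\mathcal N_i\cup\{i\}$. Each edge has a weight $b_{ik}=b_{ki}>0$ and one input $u_{ik}=-u_{ki}$. The dynamics are

$$x_i(t+1)=a_ix_i(t)+\sum_{k\in\mathcal N_i}b_{ik}u_{ik}(t)+w_i(t),\qquad x(0)=0. \tag{1}$$

In compact form, $x(t+1)=Ax(t)+Bu(t)+w(t)$, where $A=\operatorname{diag}(a_i)$ and $B$ is the weighted incidence matrix. In particular $\mathbf 1^\top B=0$. We call $1-a_i$ the *leak* of node $i$ and put $D=I-A$.

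**Assumption 1.** The unknown parameters satisfy $a_i\in[0,1]$, and $A\ne I$.

**Assumption 2.** Each node knows its incident weights, and $\sum_{k\in\mathcal N_i}b_{ik}^2\le1/8$.

The case $A=I$ is excluded because $\mathbf 1^\top x$ is then an uncontrollable integrator.

### 2.2 The Optimal $\mathcal H_\infty$ Gain in Hindsight

A *policy* $\pi$ is a deterministic causal map from states to inputs. Its gain $\gamma(\pi,A)$ is the least $g\in[0,\infty]$ such that $\|x\|^2+\|u\|^2\le g^2\|w\|^2$ for all $w\in\ell_2$. Define

$$\gamma^\star(A)=\inf_\pi\gamma(\pi,A),\qquad \underline\gamma(A)=\lambda_{\min}(D^2+BB^\top)^{-1/2}. \tag{2}$$

The infimum includes centralized nonlinear policies designed for $A$. Connectivity and Assumption 1 make $\underline\gamma(A)$ finite.

**Lemma 1.** *Under Assumption 1, $\gamma^\star(A)\ge\underline\gamma(A)\ge1$.*

*Proof.* Testing $D^2+BB^\top$ on $\mathbf 1$ gives $\underline\gamma\ge1$. Let $p$ be a unit eigenvector for its least eigenvalue. Apply $w(t)=p$ for $t<T$, and zero afterwards, to a policy with gain $g$. Summing (1) gives

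$$T=p^\top x(T)+\sum_{t<T}p^\top\big(Dx(t)-Bu(t)\big)\le g\sqrt T+gT/\underline\gamma .$$

Divide by $T$ and let $T\to\infty$. ∎

We use the following result of Lidström et al. (2017) only in Theorem 1 and §4. If all weights equal $b$ and

$$a_i^2+2b^2|\mathcal N_i|<a_i\quad\text{for all }i, \tag{3}$$

then $u=-B^\top D^{-1}x$ has gain $\underline\gamma(A)$. Hence $\gamma^\star(A)=\underline\gamma(A)$ in that case. Condition (3) is the standing hypothesis of Renganathan, Rantzer & Kjellqvist (2023), and it implies the bounds in Assumptions 1 and 2.

### 2.3 Distributed Adaptive Control Problem

We call a policy *distributed* if it operates as follows. Each node measures its own state and sends at most one message per time step to each neighbor, for use at later steps. Each edge input is the difference of two commands, one from each endpoint.

This differs from the policy class of Renganathan, Rantzer & Kjellqvist (2023) in two ways. Messages may contain controller variables, and the edge inputs need not be differences of node potentials.

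For a set $\mathcal M$ of state matrices, define the competitive ratio

$$r(\pi,\mathcal M)=\sup_{A\in\mathcal M}\frac{\gamma(\pi,A)}{\gamma^\star(A)} .$$

**Problem 1.** Find a distributed policy whose competitive ratio over all $A$ satisfying Assumption 1 is bounded by one constant, for all networks satisfying Assumption 2.

## 3 Distributed Adaptive Controller With Lower & Upper Bounds on the Ratio

### 3.1 Design strategy

*Estimation.* Round $n\ge0$ consists of the times $2n$ and $2n+1$. We set $u(2n)=0$ and write $X(n)=x(2n)$. At time $2n+1$, node $i$ computes

$$\alpha_i(n)=\operatorname*{argmin}_{\alpha\in[0,1]}|x_i(2n+1)-\alpha X_i(n)|,\qquad\rho_i(n)=\alpha_i(n)^2, \tag{4}$$

with $\alpha_i(n)=0$ if $X_i(n)=0$. The prediction error $e$ is defined by $e(0)=0$ and

$$X_i(n+1)=\rho_i(n)X_i(n)+\big(Bu(2n+1)\big)_i+e_i(n+1). \tag{5}$$

The estimate uses one sample and need not converge. All we need is that the disturbance must pay to hide a leak.

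**Lemma 2.** *For all $i$ and $n$,*

$$|e_i(n+1)|\le|w_i(2n)|+|w_i(2n+1)|,\qquad(\rho_i(n)-a_i)_+|X_i(n)|\le|w_i(2n)| .$$

*In particular, $\|e\|\le\sqrt2\|w\|$.*

*Proof.* Drop the indices. The point $\alpha X$ is the projection of $aX+w(2n)$ onto the segment between $0$ and $X$, which contains $aX$. So $(\alpha-a)X=\theta w(2n)$ for some $\theta\in[0,1]$. The second inequality follows because $\rho\le\alpha$. Moreover,

$$e(n+1)=(a^2-\alpha^2)X+aw(2n)+w(2n+1)=\big(a-\theta(a+\alpha)\big)w(2n)+w(2n+1),$$

and the coefficient of $w(2n)$ lies in $[-\alpha,a]$. ∎

*Bookkeeping.* The controller regards each prediction error as positive or negative material to be disposed of, and groups this material by age. A *batch* is a triple $c=(\sigma,j,q)$ with sign $\sigma_c=\sigma\in\{\pm1\}$, integer level $j_c=j\ge0$ and integer index $q\ge0$. It handles the errors of sign $\sigma$ from the block of rounds

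$$I_c=\{q2^j,\dots,(q+1)2^j-1\}.$$

It is born in round $(q+2)2^j-2$, and its parent is $(\sigma,j+1,\lfloor q/2\rfloor)$. It is *active* from its birth through the round before its parent's birth. This fixed schedule has the following properties.

- **(B1)** A batch of level $j$ is active for $2^j$ rounds if $q$ is odd, and for $2^{j+1}$ rounds if $q$ is even.
- **(B2)** In round $n$, at most four batches of each level are active, and their levels satisfy $2^{j+1}\le n+2$.
- **(B3)** If $c$ is active in round $n$, then $I_c\subset(n-2^{j_c+2},n]$. Distinct active batches of the same sign have disjoint blocks.

The last claim holds because two such blocks meet only if one batch is an ancestor of the other. The others follow directly from the birth times.

Within a batch, material that exceeds certain reservations creates pressure. The reservation on an edge integrates the pressure difference across it. A node also has a reservation for itself, which integrates its pressure multiplied by its apparent leak. A leaky node thus learns to hold a large stock without pushing back. Friction reduces the reservations and weakens as a batch ages, which removes the need to know $\gamma^\star(A)$.

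### 3.2 Lower bounds for the ratio

We first show that some loss is unavoidable and that linear time-invariant control cannot solve Problem 1.

**Theorem 1.** *Fix a connected graph with $N\ge2$ nodes and give all edges the weight $b=\epsilon^4$. Let $\mathcal M_\epsilon$ consist of the diagonal matrices whose leaks all lie in $\{\epsilon^5,\epsilon^6,\epsilon^7\}$. These satisfy (3) for small $\epsilon$. As $\epsilon\to0$:*

*(i) every policy has $r(\pi,\mathcal M_\epsilon)\ge\sqrt{2-1/N}-o(1)$;*

*(ii) every finite-dimensional linear time-invariant policy has $r(\pi,\mathcal M_\epsilon)\ge\sqrt N-o(1)$.*

*The policies may be centralized and may depend on $\epsilon$. The $o(1)$ terms do not depend on the policy.*

*Proof.* Condition (3) holds since $b^2=\epsilon^8=o(\epsilon^7)$. We have $BB^\top=b^2\mathbf L$, where $\mathbf L$ is the graph Laplacian, and $D/b\to0$. First-order perturbation of the simple zero eigenvalue of $\mathbf L$ gives

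$$\gamma^\star(A)=\underline\gamma(A)=(1+o(1))\sqrt{N/\operatorname{Tr}D^2},\qquad A\in\mathcal M_\epsilon. \tag{6}$$

Write $R=r(\pi,\mathcal M_\epsilon)$. In both parts we may assume $1\le R\le\sqrt N$.

(i) Give node 1 the leak $\epsilon^6$ and all other nodes the leak $\epsilon^7$. Apply $w(t)=\epsilon^6\mathbf 1/N$ for $t<T=\lceil\epsilon^{-14}\rceil$, and zero afterwards. Put $z_i=\|x_i\|_T/\sqrt T$. By (6),

$$|z|\le\|x\|/\sqrt T\le R+o(1).$$

Summing (1) over nodes and times gives $\mathbf 1^\top x(T)+\sum_{t<T}\mathbf 1^\top Dx(t)=T\epsilon^6$. Dividing by $T\epsilon^6$ shows that $z_1\ge1-O(\epsilon)$. Hence $z_1\ge(1-o(1))|z|/R$.

Now raise the leak of a node $k\ne1$ to $\epsilon^5$, and add $(\epsilon^5-\epsilon^7)x_k(t)\chi_k$ to $w(t)$ for $t<T$. The trajectory up to time $T$ is unchanged, and the new disturbance has norm at most $\epsilon^5\sqrt T(z_k+\epsilon)$. Applying (6) to the new plant gives

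$$|z|\le(1+o(1))R\sqrt N(z_k+\epsilon).$$

Since $|z|\ge1-o(1)$, this implies $z_k\ge(1-o(1))|z|/(R\sqrt N)$. Summing the squared lower bounds on $z_1,\dots,z_N$ yields $R^2\ge1+(N-1)/N-o(1)$.

(ii) Let $G$ be the closed-loop static gain from $w$ to $x$ when all leaks are $\epsilon^7$. Choose $k$ with $|(G\mathbf 1)_k|\le|G\mathbf 1|/\sqrt N$. Let $p$ and $p'$ be the steady states for $w\equiv\mathbf 1$ when the leak at $k$ is raised to $\epsilon^6$ and $\epsilon^5$ respectively. All these exist because the closed-loop maps are rational and have finite gain. By (6),

$$|\epsilon^6p|\le RN+o(1),\qquad|\epsilon^6p'|=o(1).$$

Viewing the extra leak as a disturbance gives

$$p=G\mathbf 1-sG\chi_k,\qquad p'=G\mathbf 1-s'G\chi_k,$$

where $s=(\epsilon^6-\epsilon^7)p_k$ and $s'=(\epsilon^5-\epsilon^7)p'_k$. In steady state the total leakage equals $N$. Thus $s=N-\epsilon^7\mathbf 1^\top p=N+o(1)$, and likewise $s'=N+o(1)$.

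The vector $z=\epsilon^6(s'p-sp')$ therefore satisfies $z_k=N^2+o(1)$ and $|z|\le RN^2+o(1)$. It is a multiple of $G\mathbf 1$, so $|z|\ge\sqrt N|z_k|$. Hence $R\ge\sqrt N-o(1)$. ∎

### 3.3 Distributed implementation and its $\ell_2$ gain upper bound

An *arc* is an ordered pair $(i,k)$ with $k\in\mathcal J_i$, so loops $(i,i)$ are included. Set

$$b_{ii}=1,\qquad\kappa_i=\sum_{k\in\mathcal J_i}b_{ik}^2\in[1,9/8],\qquad g_{ik}(n)=\begin{cases}b_{ik},&k\ne i,\\ \rho_i(n),&k=i,\end{cases}\qquad K=100 .$$

For each active batch $c$, node $i$ holds a *stock* $m_i^c$. For each $k\in\mathcal J_i$ it also holds a *quota* $\xi_{ik}^c$ and a *reservation* $h_{ik}^c$. A batch of level zero born in round $n$ starts with

$$m_i^c=\xi_{ii}^c=(\sigma_ce_i(n))_+$$

and all other variables zero.

At time $2n+1$, node $i$ computes the available stock $v$, the pressure $y$, the new quotas $\xi^+$ and the loads $\ell$. Sums over batches run over those active in round $n$.

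$$v_i^c=\rho_im_i^c\,\frac{(\sigma_cX_i)_+}{\sum_{c':\,\sigma_{c'}=\sigma_c}m_i^{c'}},\qquad y_i^c=\frac1{\kappa_i}\Big(v_i^c-\sum_{k\in\mathcal J_i}b_{ik}h_{ik}^c\Big)_+, \tag{7a}$$

$$\xi_{ik}^{c+}=h_{ik}^c+b_{ik}y_i^c,\qquad\ell_{ik}^c=\frac{v_i^c\,\xi_{ik}^{c+}}{\sum_{k'\in\mathcal J_i}b_{ik'}\xi_{ik'}^{c+}} . \tag{7b}$$

The control input is

$$u_{ik}(2n+1)=\sum_c\sigma_c\ell_{ki}^c-\sum_c\sigma_c\ell_{ik}^c . \tag{7c}$$

Node $i$ sends the numbers $y_i^c$ and $\ell_{ik}^c$ to each neighbor $k$. On receiving its neighbors' messages, it computes

$$m_i^{c+}=\sum_{k\in\mathcal J_i}b_{ki}\ell_{ki}^c,\qquad h_{ik}^{c+}=\big(\xi_{ik}^c-g_{ik}y_k^c-K2^{-j_c}H_{ik}^+\big)_+,\qquad H_{ik}^+=\sum_ch_{ik}^{c+} . \tag{7d}$$

The last two relations form a scalar equation for $H_{ik}^+$. Its right side is continuous, nonnegative and nonincreasing in $H_{ik}^+$, so it has exactly one solution.

A batch that remains active starts the next round with $(m^{c+},\xi^{c+},h^{c+})$. A newborn batch of positive level starts with the sum of these triples over its two children.

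Denote this policy by $\pi^\dagger$. It is distributed, and by (B2) at most $4\log_2(n+2)$ batches are active in round $n$. We analyze it under Assumptions 1 and 2.

**Lemma 3.** *All batch variables are nonnegative, and in every round*

$$\sum_c\sigma_cm_i^c=X_i,\qquad m_i^c\le\sum_{k\in\mathcal J_i}b_{ki}\xi_{ki}^c . \tag{8}$$

*Moreover,*

$$y_i^c\le v_i^c\le\rho_im_i^c,\qquad\sum_cv_i^c=\rho_i|X_i|,\qquad\ell_{ik}^c\le\xi_{ik}^{c+},\qquad v_i^c=\sum_{k\in\mathcal J_i}b_{ik}\ell_{ik}^c, \tag{9}$$

$$m_i^{c+}=v_i^c+\sum_{k\in\mathcal N_i}b_{ik}(\ell_{ki}^c-\ell_{ik}^c). \tag{10}$$

*Proof.* Nonnegativity and (8) hold in round zero. Suppose they hold at the start of round $n$. Then the fraction defining $v_i^c$ lies in $[0,1]$. This gives the first two claims in (9), as well as $\sum_c\sigma_cv_i^c=\rho_iX_i$. Next,

$$\sum_{k\in\mathcal J_i}b_{ik}\xi_{ik}^{c+}=\max\Big\{v_i^c,\sum_{k\in\mathcal J_i}b_{ik}h_{ik}^c\Big\}. \tag{11}$$

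This gives the other two claims in (9), and (10) follows.

By (5), (7c) and (10), $\sum_c\sigma_cm^{c+}=X(n+1)-e(n+1)$. The two new batches of level zero supply the missing $e(n+1)$. The inequality in (8) holds for these new batches, holds after (7d) because $\ell^c\le\xi^{c+}$, and is preserved by addition. ∎

Define the energy of a batch before and after a round by

$$W^c=|\xi^c|^2+|h^c|^2,\qquad W^{c+}=|\xi^{c+}|^2+|h^{c+}|^2 .$$

The next lemma holds however the estimates $\rho_i(n)$ vary.

**Lemma 4.** *For every active batch,*

$$W^{c+}+2K2^{-j_c}\langle H^+,h^{c+}\rangle\le W^c, \tag{12}$$

$$\sqrt{W^c}\le\sum_{s\in I_c}|(\sigma_ce(s))_+| . \tag{13}$$

*Proof.* Drop $c$ and put $\eta_{ki}=\xi_{ki}-g_{ki}y_i$. By (11), $y_i\sum_kb_{ik}\xi_{ik}^+=y_iv_i$. Therefore

$$\sum_{k\in\mathcal J_i}\big[(\xi_{ik}^+)^2-h_{ik}^2\big]=2y_iv_i-\kappa_iy_i^2 .$$

By (8) and (9), $v_i\le\sum_kg_{ki}\xi_{ki}$. Also $\sum_kg_{ki}^2\le\kappa_i$. Therefore

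$$\sum_{k\in\mathcal J_i}\big[\eta_{ki}^2-\xi_{ki}^2\big]\le-2y_iv_i+\kappa_iy_i^2 .$$

Adding the two relations and summing over $i$ gives $|\xi^+|^2+|\eta|^2\le W$. For scalars, $h^+=(\eta-f)_+$ with $f\ge0$ implies $(h^+)^2+2fh^+\le\eta^2$. This proves (12).

Inequality (13) is an equality at the birth of a batch of level zero. It is preserved during a round by (12), and at a merger by the triangle inequality. ∎

Let $Y$, $H$ and $\Xi^+$ be the sums of $y^c$, $h^c$ and $\xi^{c+}$ over the active batches. Then $H(0)=0$, $H(n+1)=H^+(n)$ and $\Xi_{ik}^+=H_{ik}+b_{ik}Y_i$. For sequences indexed by arcs, let $\|\cdot\|^\circ_T$ denote the norm with loops omitted. Assumption 2 gives

$$\|\Xi^+\|_T\le\|H^+\|_T+\sqrt{9/8}\,\|Y\|_T,\qquad\|\Xi^+\|^\circ_T\le\|H^+\|_T+\sqrt{1/8}\,\|Y\|_T . \tag{14}$$

The friction in (7d) is proportional to the reservation of all batches together. This is why the number of batches does not appear in the next estimate.

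**Lemma 5.** *For every $T$,*

$$191\,\|H^+\|_T^2\le2\|w\|^2+\tfrac{27}4\|Y\|_T^2 .$$

*Proof.* For a batch born before round $T$, let $W_c^{\rm in}$ be its energy at birth. Let $W_c^{\rm out}$ be its energy after its last active round before $T$. Multiplying (12) by $2^{j_c}$ and summing gives

$$2K\|H^+\|_T^2\le\sum_c2^{j_c}\big(W_c^{\rm in}-W_c^{\rm out}\big),$$

where the sum is over all such batches.

The birth energies at level zero sum to at most $\|e\|^2$. If $c$ has children $c'$ and $c''$, then

$$2^{j_c}W_c^{\rm in}\le4\big(2^{j_{c'}}W_{c'}^{\rm out}+2^{j_{c''}}W_{c''}^{\rm out}\big).$$

Hence $2K\|H^+\|_T^2\le\|e\|^2+3\sum'2^{j_c}W_c^{\rm out}$, where $\sum'$ runs over batches whose parent is born before $T$. By (B1) and (12), each of these had $W^{c+}\ge W_c^{\rm out}$ in at least $2^{j_c}$ rounds. As all batch variables are nonnegative,

$$\sum\nolimits'2^{j_c}W_c^{\rm out}\le\sum_{n<T}\sum_cW^{c+}(n)\le\|\Xi^+\|_T^2+\|H^+\|_T^2\le3\|H^+\|_T^2+\tfrac94\|Y\|_T^2 .$$

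The last step uses (14). Now use $2K-9=191$ and Lemma 2. ∎

**Lemma 6.** *If $w$ has finite support, then $\|Y\|\le680000\,\underline\gamma(A)\|w\|$.*

The proof is in the Appendix. It splits the batches at an age proportional to $\underline\gamma(A)$. Young batches are bounded by (13). Old batches have so little friction that a lasting pressure would build larger reservations than Lemma 5 allows, unless the disturbance pays to hide the leaks.

**Theorem 2.** *Under Assumptions 1 and 2, the distributed policy $\pi^\dagger$ satisfies*

$$\underline\gamma(A)\le\gamma^\star(A)\le\gamma(\pi^\dagger,A)\le C\,\underline\gamma(A),\qquad C=1.4\times10^6 .$$

*In particular, it solves Problem 1 with competitive ratio at most $C$.*

*Proof.* By Lemma 1, only the last inequality remains. Let $w$ have finite support and put $\Theta=680000\,\underline\gamma(A)\|w\|$. Lemmas 5 and 6 give $\|Y\|\le\Theta$ and $\|H^+\|\le0.19\,\Theta$.

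By Lemma 3,

$$|X_i(n+1)|\le\sum_{k\in\mathcal J_i}b_{ki}\Xi_{ki}^+(n)+|e_i(n+1)| .$$

The Cauchy–Schwarz inequality and (14) then give

$$\|X\|\le\sqrt{9/8}\,\|\Xi^+\|+\sqrt2\|w\|\le1.33\,\Theta .$$

Since $x(2n+1)=AX(n)+w(2n)$, we obtain $\|x\|^2\le2(1.34\,\Theta)^2$.

Also $|u_{ik}(2n+1)|\le\Xi_{ik}^+(n)+\Xi_{ki}^+(n)$, so (14) gives $\|u\|^2\le2(0.55\,\Theta)^2$. Altogether,

$$\|x\|^2+\|u\|^2\le4.2\,\Theta^2\le C^2\underline\gamma(A)^2\|w\|^2 .$$

For general $w\in\ell_2$, truncate $w$ at time $T$, use causality, and let $T\to\infty$. ∎

**Remarks:** Let $\mathcal M$ be any set of matrices satisfying Assumption 1. It may be infinite and may couple the parameters of distant nodes. Theorem 2 gives

$$\sup_{A\in\mathcal M}\gamma(\pi^\dagger,A)\le C\inf_\pi\sup_{A\in\mathcal M}\gamma(\pi,A).$$

So one distributed policy solves all these centralized minimax adaptive problems within the factor $C$, without being told $\mathcal M$. The theorem also shows that the formula for $\underline\gamma$ in (2) gives the optimal gain up to a constant when (3) fails. We have not optimized $C$.

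## 4 Worked Example

### 4.1 Example Setup

Take two nodes joined by an edge of weight $b\le1/4$. Each node has the candidates $\{1/2,\,1-4b^2\}$, both of which satisfy (3). The true plant is $A=I/2$, so $\gamma^\star(A)=2$. The disturbance is $w(0)=w(1)=\chi_1$, and zero afterwards.

The law of Renganathan, Rantzer & Kjellqvist (2023) is

$$u_{12}=-b\left(\frac{x_1}{1-\hat a_1}-\frac{x_2}{1-\hat a_2}\right),$$

where $\hat a_i$ is the candidate with the least accumulated squared residual at node $i$.

### 4.2 Results & Discussion

We have $x(1)=\chi_1$, and the candidates are tied at time 1. If node 1 picks $1-4b^2$, then $|u(1)|=1/(4b)$. Otherwise $x(2)=(3/2-2b^2,\,2b^2)$, and node 1 next minimizes $(3/2-a)^2$ over its candidates. It therefore picks $1-4b^2$, and

$$|u(2)|\ge\frac{3/2-4b^2}{4b}\ge\frac1{4b}$$

whatever node 2 picks.

In both cases the ratio to $\gamma^\star(A)$ is at least $1/(8\sqrt2\,b)$, which is unbounded as $b\to0$. This concerns the gain on one plant and does not conflict with a worst-case bound over all candidates. The cause is that a single misleading sample switches on a high feedback gain. Under $\pi^\dagger$, a wrong estimate cannot increase the energy of any batch, and the gain is at most $2C$ for all these $b$.

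## 5 Conclusion

For buffer networks with poles in $[0,1]$ and weights satisfying Assumption 2, unknown local dynamics and neighbor-only communication together cost at most an absolute factor in $\ell_2$ gain. The guarantee holds plant by plant and includes the whole transient. The best possible uniform factor for deterministic policies lies between $\sqrt2$ and $1.4\times10^6$, whereas finite-dimensional linear time-invariant control admits no uniform factor. It remains open to narrow this interval, to remove the logarithmic growth of the memory, and to treat unstable nodes.

## Appendix

### Proof of Lemma 6

Write $\gamma=\underline\gamma(A)\ge1$. Let $L=\lceil16\gamma\rceil$, and let $J$ be the least integer with $2^J\ge800L$. Put

$$\Omega=2^J\|w\|\le27200\,\gamma\|w\| .$$

It suffices to prove $\|Y\|\le25\,\Omega$. The numbers $L$ and $J$ occur only in the analysis.

Call a batch *old* if its level is at least $J$. Let $\bar Y$, $\bar V$, $\bar\Lambda$ and $S$ be the sums of $y^c$, $v^c$, $\ell^c$ and $\xi^c+h^c$ over the old active batches. We repeatedly use that a moving sum of $l$ terms multiplies the $\ell_2$ norm by at most $l$.

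**Step 1: Young and newly old batches.** Since $y_i^c\le\xi_{ii}^{c+}$, we have $|y^c|\le\sqrt{W^c}$. Combining (13), (B3) and $|(e)_+|+|(-e)_+|\le\sqrt2|e|$ gives

$$|Y(n)-\bar Y(n)|\le\sqrt2\sum_{n-2^{J+1}<s\le n}|e(s)| .$$

By Lemma 2,

$$\|Y-\bar Y\|\le4\Omega . \tag{15}$$

Let $P(n)$ be the total initial stock of the batches of level $J$ born in round $n$. Such births are $2^J$ rounds apart, and different birth rounds correspond to disjoint blocks $I$ of length $2^J$. By (8), $|m^c|\le\sqrt{9/8}\,|\xi^c|$. So (13) gives $|P(n)|\le\frac32\sum_{s\in I}|e(s)|$, and hence $\|P\|^2\le\frac92\,2^J\|w\|^2$.

A window of $l\le L$ rounds contains at most one such birth round. Therefore $P_l(n)=\sum_{n-l<s\le n}P(s)$ satisfies

$$\|P_l\|\le\sqrt L\,\|P\|\le0.075\,\Omega . \tag{16}$$

**Step 2: Pressure drops telescope.** For $p\in\mathbb R^N$, define a vector on the arcs by

$$(\nabla p)_{ik}=b_{ik}(p_i-p_k)\quad(k\ne i),\qquad(\nabla p)_{ii}=(1-a_i)p_i .$$

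Each edge occurs in both directions. Thus for $p\ge0$,

$$|(\nabla p)_+|^2=p^\top(D^2+BB^\top)p\ge\gamma^{-2}|p|^2 . \tag{17}$$

An old batch either remains active or merges into an old parent, and batches of level zero are not old. Hence

$$\sum_{c\text{ old}}(\xi^{c+}+h^{c+})(n)\le S(n+1)\le\Xi^+(n)+H^+(n). \tag{18}$$

From (7b) and (7d),

$$b_{ik}y_i^c-g_{ik}y_k^c\le(\xi_{ik}^{c+}+h_{ik}^{c+})-(\xi_{ik}^c+h_{ik}^c)+K2^{-j_c}H_{ik}^+ .$$

Sum this over the old batches. By (B2), $\sum_{c\text{ old}}K2^{-j_c}\le800\cdot2^{-J}\le1/L$. On a loop the left side sums to $(1-\rho_i)\bar Y_i$. Since $0\le\bar Y_i\le|X_i|$ by (9), Lemma 2 gives $(\rho_i-a_i)\bar Y_i\le|w_i(2n)|$. We obtain

$$(\nabla\bar Y(n))_{ik}\le S_{ik}(n+1)-S_{ik}(n)+\tfrac1LH_{ik}^+(n)+\delta_{ik}|w_i(2n)|, \tag{19}$$

where $\delta_{ik}$ is the Kronecker delta.

Fix $T\ge1$. For $1\le l\le L$ and $0\le s<T$, put

$$\phi_l(s)=\sum_{n=s+1}^{\min(s+l,\,T-1)}\bar Y(n)\ge0,\qquad\tau_T=\sqrt L\,|S(T)| .$$

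Sum (19) over the same window. The $S$ terms telescope to at most $S(\min(s+l+1,T))$. As $s$ varies, each of $S(1),\dots,S(T-1)$ occurs at most once, and $S(T)$ occurs at most $L+1$ times. Taking norms and using (14) and (18) gives

$$\|(\nabla\phi_l)_+\|_T\le3\|H^+\|_T+\sqrt{9/8}\,\|Y\|_T+\tau_T+L\|w\|, \tag{20}$$

$$\|(\nabla\phi_l)_+\|_T^\circ\le3\|H^+\|_T+\sqrt{1/8}\,\|Y\|_T+\tau_T . \tag{21}$$

**Step 3: Balance of old material.** Put $F_i=\sum_{k\in\mathcal N_i}b_{ik}(\bar\Lambda_{ki}-\bar\Lambda_{ik})$. For every $p\in\mathbb R^N$,

$$\langle F,p\rangle=\sum_i\sum_{k\in\mathcal N_i}\bar\Lambda_{ki}(\nabla p)_{ik}\le\sum_i\sum_{k\in\mathcal N_i}\bar\Lambda_{ki}\big((\nabla p)_{ik}\big)_+ . \tag{22}$$

By (9) and (10), $\bar V(n+1)\le\bar V(n)+F(n)+P(n+1)$. Iterating $l$ times gives

$$\bar Y(n)\le\bar V(n)\le\bar V(n-l)+\sum_{s=n-l}^{n-1}F(s)+P_l(n).$$

Take the inner product with $\bar Y(n)\ge0$, sum over $n<T$, and average over $l=1,\dots,L$. Using (16), we get

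$$\|\bar Y\|_T^2\le\frac1L\sum_{s<T}\langle\bar V(s),\phi_L(s)\rangle+\frac1L\sum_{l=1}^L\sum_{s<T}\langle F(s),\phi_l(s)\rangle+0.075\,\Omega\|Y\|_T .$$

Apply (17) and $\gamma/L\le1/16$ to the first term, and (22) to the second:

$$\|\bar Y\|_T^2\le\tfrac1{16}\|\bar V\|_T\|(\nabla\phi_L)_+\|_T+\|\bar\Lambda\|_T^\circ\max_{l\le L}\|(\nabla\phi_l)_+\|_T^\circ+0.075\,\Omega\|Y\|_T . \tag{23}$$

**Step 4: Closing the estimate.** Write $\mathsf y=\|Y\|_T$ and suppose that $\mathsf y>\max\{25\,\Omega,\,1000\,\tau_T\}$. Then $L\|w\|\le\mathsf y/20000$, and Lemma 5 gives $\|H^+\|_T\le0.19\,\mathsf y$.

The right sides of (20) and (21) are therefore at most $1.64\,\mathsf y$ and $0.93\,\mathsf y$ respectively. By (9) and (14),

$$\|\bar V\|_T\le\sqrt{9/8}\,\|\Xi^+\|_T\le1.33\,\mathsf y,\qquad\|\bar\Lambda\|_T^\circ\le\|\Xi^+\|_T^\circ\le0.55\,\mathsf y .$$

Substituting in (23),

$$\|\bar Y\|_T^2\le\Big(\frac{1.33\cdot1.64}{16}+0.55\cdot0.93+0.003\Big)\mathsf y^2\le(0.82\,\mathsf y)^2 .$$

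Together with (15), this gives $\mathsf y\le0.82\,\mathsf y+0.16\,\mathsf y$, a contradiction. Hence

$$\|Y\|_T\le\max\{25\,\Omega,\,1000\,\tau_T\}\qquad\text{for every }T. \tag{24}$$

**Step 5: The boundary term.** Since $w$ has finite support, so does $e$, by Lemma 2. By (13) and (B3), $|S(T)|\le2\sum_s|e(s)|$, so $\tau_T$ is bounded in $T$. Then (24) shows that $Y\in\ell_2$. Lemma 5, (14) and (18) in turn give $S\in\ell_2$, so $\tau_T\to0$. Letting $T\to\infty$ in (24) yields

$$\|Y\|\le25\,\Omega\le680000\,\gamma\|w\| .\qquad∎$$
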